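# A Sharp Threshold for Constrained Bilevel Nash Equilibrium Problems with a Ratio-Bounded Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel Nash equilibrium problems with a strongly convex potential game in the upper level and a non-parametric two-player ratio-bounded game in the lower level. For unconstrained strategies and ratio bounds $\alpha\le\beta$ with $\beta<1$ or $\alpha>1$, Caruso, Ceparano and Morgan proved uniqueness of the solution and R-linear convergence of a local variation method. We determine how far these results extend to closed convex strategy sets. The answer is an explicit number $\Lambda$, computed from $\alpha$, $\beta$, the interaction constant $\lambda$ and the condition numbers of the followers' Hessians. All lower-level games with given constants have a unique equilibrium on all nonempty closed convex strategy sets if and only if $\Lambda<1$. In that case suitably relaxed best responses converge R-linearly, and so does the local variation method on boxes. If $\Lambda>1$ and $\alpha<\beta$, two lower bounds hold on unit cubes. Finding an equilibrium of a quadratic game with a fixed accuracy is PPAD-hard. Moreover, no method based on payoff values, derivatives and best responses has an a priori error estimate tending to zero, even for games with a unique equilibrium and eight variables per follower.

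**Keywords:** Bilevel Nash equilibrium problem, ratio-bounded game, constraints, existence and uniqueness, local variation method, error estimation, lower bound, PPAD.

## 1 Introduction

Hierarchical models with several leaders and several followers lead to bilevel problems with a Nash equilibrium problem at each level. For such problems Caruso, Ceparano and Morgan [1] proposed a derivative-free scheme, the *bilevel local variation method* (BLVM). Their lower level is a two-player game that does not depend on the leaders' choices and is ratio-bounded in the sense of [2] (see also [3]). This means that the Rayleigh quotients of a product of two interaction matrices lie in an interval $[\alpha,\beta]$. If $\beta<1$ or $\alpha>1$, the problem has a unique solution and the BLVM approaches it R-linearly.

In these results the players choose from whole Euclidean spaces. In market models, however, quantities are nonnegative and capacities are finite. We therefore keep the assumptions of [1] on the payoffs and restrict the strategies. Let $X=\mathbb R^{p_1}\times\mathbb R^{p_2}$, $Y_j=\mathbb R^{q_j}$ and $Y=Y_1\times Y_2$. We consider

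- a lower-level game $\Omega_K$, where follower $j\in\{1,2\}$ minimizes $f_j\colon Y\to\mathbb R$ over a nonempty closed convex set $K_j\subseteq Y_j$;
- an upper-level game $\Theta_y$, where leader $i\in\{1,2\}$ minimizes $l_i(\cdot,y)\colon X\to\mathbb R$ over a nonempty closed convex set $Z_i\subseteq\mathbb R^{p_i}$.

With $K=K_1\times K_2$ and $Z=Z_1\times Z_2$, the *constrained bilevel Nash equilibrium problem* is

$$(\mathrm{CBNP})\ \begin{cases}\text{Find }(\bar x,\bar y)\in Z\times K\text{ such that}\\ \bar y\text{ is a Nash equilibrium of }\Omega_K\text{ and }\bar x\text{ is a Nash equilibrium of }\Theta_{\bar y}.\end{cases}$$

The lower-level assumptions of [1] provide five constants. Besides $\alpha$ and $\beta$, there is a bound $\lambda$ on the product of the norms of the interaction matrices, and there are bounds $c_1,c_2$ on the conditioning of the followers' Hessians. From them we compute one number $\Lambda$, given in (2), and prove the following.

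- If $\Lambda<1$, every lower-level game with these constants has a unique equilibrium, whatever $K_1$ and $K_2$ are (Theorem 2.1). Suitably relaxed best responses converge R-linearly at a dimension-free rate (Proposition 3.1). When the strategy sets are boxes, so do the outer iterations of a constrained BLVM (Theorem 4.1).
- If $\Lambda\ge1$, there are quadratic games with these constants, played on boxes, that have infinitely many equilibria or none (Theorem 2.1).
- If $\Lambda>1$ and $\alpha<\beta$, the obstacle concerns all methods. On unit cubes, no bounded number of queries guarantees an error below $1/2$, even if the equilibrium is unique (Theorem 5.1). For quadratic payoffs, finding an approximate equilibrium is PPAD-hard (Theorem 5.2).

For instance, if $c_1=c_2=1$, the unconstrained condition $\beta<1$ becomes $\lambda+\beta<2$. The case $\alpha>1$ always lies above the threshold. So do arbitrarily small values of $\lambda$, if $c_1=c_2$ is large enough.

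**Remark 1.1** The closest results are those of [1, 2, 3] and the earlier contraction condition $\lambda<1$ of Li and Başar [14]. Under constraints, the usual tools are Rosen's weighted monotonicity [17] and the diagonal dominance test of [8]. The five constants guarantee that test only when $\lambda c_1c_2<1$, whereas $\Lambda<1$ is weaker and allows arbitrarily large $\lambda$. Relaxed best responses under constraints are studied, with other hypotheses, in [12, 19], and related best-response schemes in [4, 5]. We show that $\Lambda<1$ is exactly the case in which the five constants force Rosen's condition. A link of this kind between uniqueness and monotonicity, for classes of congestion games, appears in [11]. To our knowledge, the threshold and the lower bounds above it are new.

Several tools are borrowed. Operator angles go back to [10], and gain and angle bounds are combined in control theory in [21]. Our separation argument is modelled on Yuan's lemma [20]. Regret and gap functions serve as merit functions in [9, 12, 19]. In Section 5 one follower copies the other, as in imitation games [15], and Theorem 5.1 adapts a phenomenon found by Sikorski [18] for Lipschitz equations.

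Section 2 defines $\Lambda$ and characterizes existence and uniqueness. Section 3 analyzes the constrained best responses. Section 4 treats the numerical approximation below the threshold, and Section 5 proves the lower bounds above it.

## 2 Existence and uniqueness of a solution to (CBNP)

Norms are Euclidean unless stated otherwise, and $\nabla_j$ is the gradient with respect to $y_j$. A *box* is a product of nonempty closed intervals, possibly unbounded. Fix

$$\omega=(\alpha,\beta,\lambda,c_1,c_2),\qquad \lambda>0,\quad -\lambda\le\alpha\le\beta\le\lambda,\quad c_1,c_2\ge1 .$$

We denote by $\mathcal R(\omega)$ the class of pairs $(f_1,f_2)$, in any dimensions, that satisfy the following assumptions.

$(\mathcal F_1)$ $f_j\in C^2(Y)$, and there is $\mu_j>0$ such that $A_j(y):=D^2_{y_j}f_j(y)$ satisfies $\mu_jI\preceq A_j(y)\preceq c_j\mu_jI$ for all $y\in Y$.

$(\mathcal F_2)$ There are $\lambda_1,\lambda_2>0$ with $\lambda_1\lambda_2=\lambda$ such that $M_j(y):=-A_j(y)^{-1}D_{y_{-j}}(\nabla_jf_j)(y)$ satisfies $\|M_j(y)\|\le\lambda_j$ for all $y\in Y$.

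$(\mathcal G_1)$ For all $y_1',y_1'',u\in Y_1$ and $y_2\in Y_2$,
$$\alpha\|u\|^2\le\langle u,M_1(y_1',y_2)M_2(y_1'',y_2)u\rangle\le\beta\|u\|^2 .$$

Together with "$\beta<1$ or $\alpha>1$", these are the lower-level hypotheses of [1, Theorem 4.2]. By $(\mathcal F_2)$, requiring $\alpha,\beta\in[-\lambda,\lambda]$ is no restriction.

Introduce the angles

$$\theta_j=\arccos\frac{2\sqrt{c_j}}{1+c_j},\qquad \gamma_-=\arccos\frac\beta\lambda,\qquad\gamma_+=\arccos\frac\alpha\lambda .$$

For $\phi_1,\phi_2\in[0,\pi/2[$ let

$$\Delta(\phi_1,\phi_2)=\max\{0,\ \gamma_--\phi_1-\phi_2,\ |\phi_1-\phi_2|-\gamma_+\}.\tag{1}$$

This is the distance between the intervals $[\gamma_-,\gamma_+]$ and $[\,|\phi_1-\phi_2|,\phi_1+\phi_2]$.

**Definition 2.1** The *threshold number* of $\omega$ is

$$\Lambda:=\Psi(\theta_1,\theta_2),\qquad\text{where}\quad\Psi(\phi_1,\phi_2):=\lambda\,\frac{1+\cos\Delta(\phi_1,\phi_2)}{2\cos\phi_1\cos\phi_2}.\tag{2}$$

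**Lemma 2.1.** *The function $\Psi$ is nondecreasing in each variable.*

*Proof.* By symmetry it suffices to vary $\phi_1$. The function $\phi_1\mapsto\Delta$ is continuous and piecewise affine, with values in $[0,\pi]$ and slopes $\Delta'\in\{-1,0,1\}$. The derivative of $\Psi$ has the sign of
$$(1+\cos\Delta)\sin\phi_1-\Delta'\sin\Delta\cos\phi_1,$$
which is nonnegative if $\Delta'\le0$. If $\Delta'=1$, then $\Delta=\phi_1-\phi_2-\gamma_+\le\phi_1$, and the expression equals $\sin\phi_1+\sin(\phi_1-\Delta)\ge0$. □

**Remark 2.1** We have $\Lambda\ge\Psi(0,0)=(\lambda+\beta)/2$, with equality if $c_1=c_2=1$. Hence $\Lambda<1$ implies $\beta<1$, and $\alpha>1$ implies $\Lambda>1$. If the ratio bounds carry no information, that is $-\alpha=\beta=\lambda$, then
$$\Lambda=\lambda\,\frac{(1+c_1)(1+c_2)}{4\sqrt{c_1c_2}}.$$

Call a quadruple of matrices $(A_1,A_2,M_1,M_2)$ *admissible* if each $A_j$ is symmetric positive definite with condition number at most $c_j$, and

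$$\|M_1\|\|M_2\|\le\lambda,\qquad\alpha\le\langle u,M_1M_2u\rangle\le\beta\quad\text{whenever }\|u\|=1.\tag{3}$$

For such $A_j$ we have the Kantorovich inequality

$$\langle A_ju,u\rangle\ge\cos\theta_j\,\|A_ju\|\|u\|.\tag{4}$$

Indeed, if $\mu$ is the least eigenvalue of $A_j$, then $(A_j-\mu I)(c_j\mu I-A_j)\succeq0$. Therefore $(1+c_j)\mu\langle A_ju,u\rangle\ge\|A_ju\|^2+c_j\mu^2\|u\|^2\ge2\sqrt{c_j}\,\mu\|A_ju\|\|u\|$.

All our positive results rest on the next inequality.

**Lemma 2.2.** *Let $(A_1,A_2,M_1,M_2)$ be admissible. Then*
$$\langle A_2v,v-M_2u\rangle\le0\quad\Longrightarrow\quad\langle A_1u,M_1v\rangle\le\Lambda\langle A_1u,u\rangle .$$

*Proof.* We may assume $\langle A_1u,M_1v\rangle>0$. Then $u,v\ne0$, and by homogeneity we take $\|u\|=1$. Choose $\lambda_j\ge\|M_j\|$ with $\lambda_1\lambda_2=\lambda$, and put $N_j=M_j/\lambda_j$. The maps

$$V_1x=\big(N_1^Tx,\ (I-N_1N_1^T)^{1/2}x,\ 0\big),\qquad V_2x=\big(N_2x,\ 0,\ (I-N_2^TN_2)^{1/2}x\big)$$

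are linear isometries of $Y_1$ into $Y_2\times Y_1\times Y_1$. Let $a_1=A_1u/\|A_1u\|$, $a_2=A_2v/\|A_2v\|$ and $\hat v=v/\|v\|$. Consider the closed spherical polygon with vertices

$$V_1u,\quad V_1a_1,\quad(\hat v,0,0),\quad(a_2,0,0),\quad V_2u .$$

Its consecutive sides $\phi_1,s,\phi_2,t,\gamma\in[0,\pi]$ have cosines

$$\langle u,a_1\rangle,\quad\langle a_1,N_1\hat v\rangle,\quad\langle\hat v,a_2\rangle,\quad\langle a_2,N_2u\rangle,\quad\langle u,N_1N_2u\rangle .$$

By (4), $\phi_j\le\theta_j$, and by (3), $\gamma\in[\gamma_-,\gamma_+]$. Each side is at most the sum of the other four. Applying this to $\gamma$, $\phi_1$ and $\phi_2$ gives $s+t\ge\Delta(\phi_1,\phi_2)$.

The hypothesis reads $\|v\|\cos\phi_2\le\lambda_2\cos t$, so $t<\pi/2$. Our initial assumption gives $s<\pi/2$. Hence
$$2\cos s\cos t\le1+\cos(s+t)\le1+\cos\Delta(\phi_1,\phi_2).$$
Using Lemma 2.1 in the last step, we conclude that

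$$\frac{\langle A_1u,M_1v\rangle}{\langle A_1u,u\rangle}=\frac{\lambda_1\|v\|\cos s}{\cos\phi_1}\le\frac{\lambda\cos s\cos t}{\cos\phi_1\cos\phi_2}\le\Psi(\phi_1,\phi_2)\le\Lambda.\qquad\square$$

The negative results rest on a converse construction. Let $e=(1,0,0,0)\in\mathbb R^4$.

**Lemma 2.3.** *If $\Lambda\ge1$, there is an admissible quadruple of $4\times4$ matrices with*
$$\langle A_je,e\rangle=\langle A_je,M_je\rangle=1\qquad(j=1,2).\tag{5}$$
*If $\Lambda>1$ and $\alpha<\beta$, it can be chosen with rational entries and with strict inequalities in (3).*

*Proof.* Identify $\mathbb R^4$ with the quaternions, so that $e=1$. Choose $\gamma\in[\gamma_-,\gamma_+]$ and $\psi\in[\,|\theta_1-\theta_2|,\theta_1+\theta_2]$ with $|\gamma-\psi|=\Delta(\theta_1,\theta_2)$.

For imaginary unit quaternions $\mathbf n_1,\mathbf n_2$ put $a_j=\cos\theta_j+\mathbf n_j\sin\theta_j$. The real part of $a_1a_2$ is
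$$\cos\theta_1\cos\theta_2-\langle\mathbf n_1,\mathbf n_2\rangle\sin\theta_1\sin\theta_2,$$
and we can choose $\mathbf n_1,\mathbf n_2$ to make it equal to $\cos\psi$. Then $a_1a_2=\exp(\psi\mathbf n)$ for an imaginary unit quaternion $\mathbf n$.

On the line $s+t=\gamma-\psi$, the function $\lambda\cos s\cos t$ equals $\Lambda\cos\theta_1\cos\theta_2$ when $s=t$, and it vanishes when $s=\pi/2$. As $\Lambda\ge1$, we can fix $(s,t)$ on this line with $\lambda\cos s\cos t=\cos\theta_1\cos\theta_2$. Define

$$M_1x=\frac{\cos\theta_1}{\cos s}\exp(s\mathbf n)\,a_1x,\qquad M_2x=\frac{\cos\theta_2}{\cos t}\,a_2\exp(t\mathbf n)\,x .$$

Left and right multiplications by unit quaternions are isometries. Thus $\|M_1\|\|M_2\|=\lambda$ and $\langle a_j,M_je\rangle=\cos\theta_j$. Moreover $M_1M_2x=\lambda\exp(\gamma\mathbf n)x$, so all the Rayleigh quotients of $M_1M_2$ equal $\lambda\cos\gamma\in[\alpha,\beta]$.

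Let $A_j$ have the matrix
$$\begin{pmatrix}1&\tan\theta_j\\ \tan\theta_j&1+2\tan^2\theta_j\end{pmatrix}$$
on the orthonormal pair $(e,\mathbf n_j)$, and let it be the identity on the orthogonal complement. Its extreme eigenvalues are $1/(1\pm\sin\theta_j)$. Since $\sin\theta_j=(c_j-1)/(c_j+1)$, its condition number is $c_j$. Finally $A_je=a_j/\cos\theta_j$, which gives (5).

Now let $\Lambda>1$ and $\alpha<\beta$. By continuity of (2), the construction applies to $(\alpha+\eta,\beta-\eta,\lambda-\eta,c_1,c_2)$ for small $\eta>0$. This makes (3) strict.

Next, approximate the four matrices by rational ones, keeping $A_j$ symmetric. The bound on the condition number can be preserved. Indeed, if $c_j=1$ then $A_j=I$, and if $c_j>1$ we first add to $A_j$ a small positive multiple of $I$. Multiplying each matrix by a rational factor close to $1$ restores (5), and (3) stays strict. □

**Theorem 2.1.** *The following statements are equivalent.*

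*(i) $\Lambda<1$.*

*(ii) For every pair in $\mathcal R(\omega)$ there are $w_1,w_2>0$ such that $\Phi:=(w_1\nabla_1f_1,w_2\nabla_2f_2)$ is strongly monotone on $Y$.*

*(iii) For every pair in $\mathcal R(\omega)$ and all nonempty closed convex sets $K_1,K_2$, the game $\Omega_K$ has exactly one Nash equilibrium.*

*If $\Lambda\ge1$, existence and uniqueness each fail for some quadratic pair in $\mathcal R(\omega)$ on boxes of $\mathbb R^4$.*

*Proof.* (i)⇒(ii). Fix a pair, with its constants $\mu_j,\lambda_j$, and fix $\tau>1$ with $\tau^2\Lambda\le1$. Let $\mathcal Q$ be the family of admissible quadruples, of all sizes, with $\mu_jI\preceq A_j\preceq c_j\mu_jI$ and $\|M_j\|\le\lambda_j$. Let $W\subseteq\mathbb R^2$ be the set of all points
$$\big(\langle A_1u,u-\tau M_1v\rangle,\ \langle A_2v,v-\tau M_2u\rangle\big)$$
arising from quadruples in $\mathcal Q$ and vectors $u,v$. Since $\mathcal Q$ is closed under direct sums, $W$ is a convex cone.

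If the second coordinate of such a point is nonpositive, Lemma 2.2 applies to $(u,v/\tau)$. It shows that the first coordinate is at least $(1-\tau^2\Lambda)\langle A_1u,u\rangle\ge0$. Thus $W$ misses the open negative quadrant. By separation, there is a nonzero $w\in\mathbb R^2_+$ with $\langle w,\cdot\rangle\ge0$ on $W$.

Each coordinate takes negative values on $W$. To see this, take in the plane $A_j=\mu_jI$, $M_2=\lambda_2I$, and $M_1$ equal to $\lambda_1$ times the rotation by $\gamma_-$. Hence $w_1,w_2>0$.

For each $y$, the quadruple $(A_1(y),A_2(y),M_1(y),M_2(y))$ belongs to $\mathcal Q$. So the quadratic form of $D\Phi(y)$ satisfies

$$w_1\langle A_1u,u-M_1v\rangle+w_2\langle A_2v,v-M_2u\rangle\ge(1-\tau^{-1})\big(w_1\mu_1\|u\|^2+w_2\mu_2\|v\|^2\big).$$

(ii)⇒(iii). The equilibria of $\Omega_K$ are the solutions of the variational inequality for $\Phi$ on $K$. For a continuous strongly monotone map on a nonempty closed convex set there is exactly one solution [7, Theorem 2.3.3].

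(iii)⇒(i) and the last assertion. Let $\Lambda\ge1$. With the matrices of Lemma 2.3 and $\eta\in\{0,1\}$, set
$$f_j(y)=\tfrac12\langle A_jy_j,y_j\rangle-\langle A_jy_j,M_jy_{-j}\rangle-\eta\langle e,y_j\rangle,\qquad K_j=\{te\mid t\ge0\}.$$
This pair is in $\mathcal R(\omega)$. By (5), the best response of either follower to $te$ is $(t+\eta)e$. There are infinitely many equilibria if $\eta=0$, and none if $\eta=1$. □

**Example 2.1** For $t>0$ let $f_j(y)=\frac12\langle A(y_j-My_{-j}),y_j-My_{-j}\rangle$, where
$$A=\begin{pmatrix}1&t\\t&1+2t^2\end{pmatrix},\qquad M=\begin{pmatrix}0&0\\1/t&0\end{pmatrix}.$$
Here $\lambda=t^{-2}$ is as small as we wish, and $\alpha=\beta=0$ because $M^2=0$. Without constraints, the composition of the two best responses is constant. On $K_1=K_2=[0,1]\times\{0\}$, every profile with $y_1=y_2$ is an equilibrium.

For the upper level we keep the hypotheses of [1, Theorem 4.2].

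$(\mathcal L)$ For every $y\in Y$, $\Theta_y$ is a potential game with potential $P(\cdot,y)$. The function $P$ is in $C^2(X\times Y)$, the eigenvalues of $D_x^2P$ lie in a fixed compact subset of $]0,+\infty[$, and $[D_x^2P]^{-1}D_y(\nabla_xP)$ is bounded.

Let $r(y)$ denote the minimizer of $P(\cdot,y)$ over $Z$.

**Corollary 2.1.** *Assume $(f_1,f_2)\in\mathcal R(\omega)$, $\Lambda<1$ and $(\mathcal L)$. Then (CBNP) has the unique solution $(r(\bar y),\bar y)$, where $\bar y$ is the equilibrium of $\Omega_K$.*

*Proof.* As $Z$ is a product, the leaders' first-order conditions are jointly equivalent to the first-order condition for minimizing $P(\cdot,y)$ over $Z$. So $r(y)$ is the only equilibrium of $\Theta_y$, and Theorem 2.1 concludes. □

## 3 Preliminary results on the constrained best responses

In this section $(f_1,f_2)\in\mathcal R(\omega)$. For $y_{-j}\in Y_{-j}$ let $b_j(y_{-j})$ be the minimizer of $f_j(\cdot,y_{-j})$ over $K_j$. Set
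$$b=b_1\circ b_2,\qquad \ell_j=\lambda_j/\cos\theta_j,\qquad\ell=\ell_1\ell_2,\qquad L=c_1\mu_1 .$$

**Lemma 3.1.** *The map $b_j$ is $\ell_j$-Lipschitz. Moreover, if $u_t=u+t\xi$ and $v_t=b_2(u_t)$, then*
$$\langle A_2(u_t,v_t)\dot v_t,\ \dot v_t-M_2(u_t,v_t)\xi\rangle\le0\quad\text{for almost every }t.\tag{6}$$

*Proof.* Adding the optimality conditions for $v_s$ and $v_t$ gives
$$\langle\nabla_2f_2(u_s,v_s)-\nabla_2f_2(u_t,v_t),\,v_s-v_t\rangle\le0.\tag{7}$$
By $(\mathcal F_1)$ and $(\mathcal F_2)$, this implies $\|v_s-v_t\|\le c_2\lambda_2\|u_s-u_t\|$. So $t\mapsto v_t$ is Lipschitz, hence differentiable almost everywhere. Dividing (7) by $(s-t)^2$ and letting $s\to t$ gives (6).

By (4) and (6), $\cos\theta_2\|\dot v_t\|\le\lambda_2\|\xi\|$, and integration yields the constant $\ell_2$. The argument for $b_1$ is symmetric. □

The proof uses only $(\mathcal F_1)$ and $(\mathcal F_2)$ for one payoff. Under $(\mathcal L)$ it therefore shows that $r$ is Lipschitz too.

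The analysis in [1] shows that an affine combination of $b$ and the identity is a contraction. We use instead the regret $R$ of the first follower. For $u\in Y_1$ define

$$d(u)=b(u)-u,\qquad g(u)=\nabla_1f_1(b(u),b_2(u)),\qquad R(u)=f_1(u,b_2(u))-f_1(b(u),b_2(u)).$$

By Lemma 3.1, $d$ is $(1+\ell)$-Lipschitz, $g$ is $2L\ell$-Lipschitz, and $R$ is locally Lipschitz. For $u\in K_1$, the optimality of $b(u)$ and Taylor's formula give

$$\langle g(u),d(u)\rangle\le0,\qquad\frac{\mu_1}2\|d(u)\|^2\le R(u)\le-\langle g(u),d(u)\rangle+\frac L2\|d(u)\|^2.\tag{8}$$

**Lemma 3.2.** *Assume $\Lambda<1$ and let $u_t=u+t\xi$. For almost every $t$ there is $z_t\in Y_1$ such that*
$$\frac{d}{dt}R(u_t)=\langle g(u_t),\xi\rangle-\langle z_t,d(u_t)\rangle,$$
$$\|z_t\|\le L(1+\ell)\|\xi\|,\qquad\langle z_t,\xi\rangle\ge(1-\Lambda)\mu_1\|\xi\|^2 .$$

*Proof.* Put $v_t=b_2(u_t)$ and $\tilde u_t=b(u_t)$. Fix $t$ at which both are differentiable and (6) holds. The function $s\mapsto\langle g(u_t),\tilde u_s\rangle$ is minimal at $s=t$, because $\tilde u_s\in K_1$. Its derivative at $t$ therefore vanishes, and the chain rule gives

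$$\frac d{dt}R(u_t)=\langle\nabla_1f_1(u_t,v_t),\xi\rangle+\langle\nabla_2f_1(u_t,v_t)-\nabla_2f_1(\tilde u_t,v_t),\dot v_t\rangle .$$

Integrate the second derivatives of $f_1$ along the segment $y(s)=(u_t+s\,d(u_t),v_t)$, $s\in[0,1]$. This yields the stated identity with

$$z_t=\int_0^1A_1(y(s))\big[\xi-M_1(y(s))\dot v_t\big]\,ds .$$

The norm bound follows from $\lambda_1\|\dot v_t\|\le\ell\|\xi\|$.

The points $y(s)$ and $(u_t,v_t)$ have the same second component. Hence, by $(\mathcal G_1)$, the quadruple
$$\big(A_1(y(s)),\,A_2(u_t,v_t),\,M_1(y(s)),\,M_2(u_t,v_t)\big)$$
is admissible. By (6), Lemma 2.2 applies to $(\xi,\dot v_t)$, and it gives the last inequality. □

Note that this proof uses the freedom $y_1'\neq y_1''$ in the definition of ratio-boundedness.

**Proposition 3.1.** *Assume $\Lambda<1$, let $\bar y$ be the equilibrium of $\Omega_K$, and let*
$$0<h\le\frac{1-\Lambda}{2c_1(1+\ell)^2},\qquad\kappa=\Big(1-\frac{h(1-\Lambda)}{c_1}\Big)^{1/2}.\tag{9}$$
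*Then, for every $u\in K_1$,*
$$R(u+h\,d(u))\le\kappa^2R(u),\qquad\|u-\bar y_1\|\le\frac{2c_1}{1-\Lambda}\sqrt{\frac{2R(u)}{\mu_1}}.\tag{10}$$
*In particular, from any $u_0\in K_1$ the iteration $u_n=(1-h)u_{n-1}+h\,b(u_{n-1})$ satisfies $\|u_n-\bar y_1\|=O(\kappa^n)$.*

*Proof.* Apply Lemma 3.2 with $\xi=d(u)$. By the Lipschitz bounds on $g$ and $d$, for almost every $t\ge0$,

$$\frac d{dt}R(u_t)\le\langle g(u),\xi\rangle-(1-\Lambda)\mu_1\|\xi\|^2+tL\big[2\ell+(1+\ell)^2\big]\|\xi\|^2 .$$

The bracket is at most $2(1+\ell)^2$. Integrating over $[0,h]$, and using first (9) and then (8), we get

$$R(u+h\xi)-R(u)\le h\langle g(u),\xi\rangle-\frac{h(1-\Lambda)\mu_1}2\|\xi\|^2\le-\frac{h(1-\Lambda)}{c_1}R(u).$$

This is the first inequality in (10).

Now run the iteration from $u_0=u$. It stays in $K_1$ because $h<1$. By (8), $\|d(u_n)\|\le\kappa^n\sqrt{2R(u)/\mu_1}$. So $(u_n)_n$ converges to a fixed point of $b$, which must be $\bar y_1$, and
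$$\|u-\bar y_1\|\le\frac h{1-\kappa}\sqrt{2R(u)/\mu_1}.$$
Since $1-\kappa\ge(1-\kappa^2)/2$, the second inequality in (10) follows. Applied to $u_n$, it gives the rate. □

## 4 Numerical approximation below the threshold

### 4.1 The local variation method on a box

Let $B\subseteq\mathbb R^N$ be a box and let $\varphi\colon\mathbb R^N\to\mathbb R$. The *local variation method* (LVM) with range $\epsilon>0$ starts at a point of $B$ and visits the coordinates cyclically. It moves from $z$ to $z\pm\epsilon e_i$ if that point belongs to $B$ and has a strictly smaller value. It stops at a *stable point*, where no such move exists. Estimates like the following are standard for bound-constrained pattern search (compare [13]).

**Lemma 4.1.** *Let $\varphi\in C^2(\mathbb R^N)$ satisfy $\mu I\preceq D^2\varphi\preceq c\mu I$ with $\mu>0$, and let $z^*$ be its minimizer over $B$. The LVM stops after finitely many moves, at a point $z$ with $\|z-z^*\|\le\frac32c\sqrt N\epsilon$.*

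*Proof.* The iterates are distinct points of a translate of $\epsilon\mathbb Z^N$ lying in a bounded sublevel set, so there are finitely many.

Put $\zeta=z^*-z$ and $\eta=\nabla\varphi(z^*)-\nabla\varphi(z)$. As $B$ is a box, $\partial_i\varphi(z^*)\zeta_i\le0$ for each $i$. If $|\zeta_i|\ge\epsilon$, then $z+\epsilon\operatorname{sgn}(\zeta_i)e_i\in B$. Stability then gives $-\operatorname{sgn}(\zeta_i)\partial_i\varphi(z)\le c\mu\epsilon/2$, and so $\eta_i\zeta_i\le c\mu\epsilon|\zeta_i|/2$. If $|\zeta_i|<\epsilon$, then $\eta_i\zeta_i\le\epsilon|\eta_i|$. Summing over $i$ and using $\|\eta\|\le c\mu\|\zeta\|$, we obtain
$$\mu\|\zeta\|^2\le\langle\eta,\zeta\rangle\le\tfrac32c\mu\sqrt N\epsilon\|\zeta\|.\qquad\square$$

### 4.2 The constrained bilevel local variation method

The scheme below is the BLVM of [1], with feasible moves and a new relaxation weight.

> **Algorithm 1: Constrained BLVM**
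>
> **Data:** $\epsilon_0>0$, $h$ as in (9), and $(x_0,u_0,v_0)\in Z\times K_1\times K_2$.
>
> For $n=1,2,\dots$, using the range $\epsilon_0/2^n$:
> 1. obtain $v_n$ by the LVM for $f_2(u_{n-1},\cdot)$ on $K_2$, started at $v_{n-1}$;
> 2. obtain $\tilde u_n$ by the LVM for $f_1(\cdot,v_n)$ on $K_1$, started at $u_{n-1}$;
> 3. set $u_n=(1-h)u_{n-1}+h\tilde u_n$;
> 4. obtain $x_n$ by the LVM for $P(\cdot,u_n,v_n)$ on $Z$, started at $x_{n-1}$.

**Theorem 4.1.** *Assume $(f_1,f_2)\in\mathcal R(\omega)$, $\Lambda<1$ and $(\mathcal L)$, and let all strategy sets be boxes. Let $(\bar x,\bar y)$ solve (CBNP). Then there is $F>0$ such that the sequence generated by Algorithm 1 satisfies*
$$\|(x_n,u_n,v_n)-(\bar x,\bar y_1,\bar y_2)\|\le F\kappa^n\quad\text{for all }n.$$
*The rate $\kappa<1$ is given by (9) and depends only on $\omega$ and $h$.*

*Proof.* Below, $C$ denotes constants independent of $n$. All iterates are feasible. By Lemma 4.1,
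$$\|v_n-b_2(u_{n-1})\|+\|\tilde u_n-b_1(v_n)\|+\|x_n-r(u_n,v_n)\|\le C2^{-n}.\tag{11}$$
As $b_1$ is Lipschitz, $u_n=u_{n-1}+h\,d(u_{n-1})+\xi_n$ with $\|\xi_n\|\le C2^{-n}$.

Let $u\in K_1$ and $\xi\in Y_1$. Lemma 3.2 and the Lipschitz continuity of $g$ and $d$, followed by the second inequality in (10), give
$$|R(u+\xi)-R(u)|\le C(1+\|u-\bar y_1\|+\|\xi\|)\|\xi\|\le C(1+R(u)+\|\xi\|)\|\xi\| .$$
Take $u=u_{n-1}+h\,d(u_{n-1})$ and $\xi=\xi_n$, and write $R_n=R(u_n)\ge0$. By (10),
$$R_n\le\kappa^2R_{n-1}+C2^{-n}(1+R_{n-1}).$$
In particular $1+R_n\le(1+C2^{-n})(1+R_{n-1})$, so $(R_n)_n$ is bounded. Hence $R_n\le\kappa^2R_{n-1}+C2^{-n}$.

Since $h<1/2$, we have $\kappa^2>1/2$, and therefore $R_n\le C\kappa^{2n}$. By (10), $\|u_n-\bar y_1\|\le C\kappa^n$. The bounds for $v_n$ and $x_n$ follow from (11), since $b_2$ and $r$ are Lipschitz, $\bar y_2=b_2(\bar y_1)$ and $\bar x=r(\bar y)$. □

**Remark 4.1** Boxes are needed only for (11). The theorem holds for arbitrary nonempty closed convex sets if the LVM is replaced by a routine that returns feasible points satisfying (11). As in [1], the rate counts outer iterations.

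## 5 Lower bounds above the threshold

Throughout this section $\Lambda>1$ and $\alpha<\beta$. A solution to (CBNP) contains an equilibrium of $\Omega_K$, so we consider only the lower level. We first show that $\mathcal R(\omega)$ encodes every variational inequality on a cube whose map is smooth with bounded derivative.

Take the rational quadruple of Lemma 2.3. For $n\ge1$, let $\mathbf A_j,\mathbf M_j$ be block-diagonal, with $n$ copies of $A_j,M_j$. Define $E\colon\mathbb R^n\to\mathbb R^{4n}$ by $Ex=(x_1e,\dots,x_ne)$, and call the last three coordinates of each block *idle*. Let $\mathbf p\in\mathbb R^{4n}$ vanish on the non-idle coordinates. On the idle ones, let it equal a fixed integer larger than $2\max_j\|A_j\|(1+\|M_j\|)$.

For $G\colon\mathbb R^n\to\mathbb R^n$ and $\delta>0$, set $K_1=K_2=[0,1]^{4n}$ and

$$\begin{aligned}f_1(y)&=\tfrac12\langle\mathbf A_1y_1,y_1\rangle-\langle\mathbf A_1y_1,\mathbf M_1y_2\rangle+\langle\mathbf p,y_1\rangle+\delta\langle E^Ty_1,G(E^Ty_2)\rangle,\\ f_2(y)&=\tfrac12\langle\mathbf A_2y_2,y_2\rangle-\langle\mathbf A_2y_2,\mathbf M_2y_1\rangle+\langle\mathbf p,y_2\rangle.\end{aligned}\tag{12}$$

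Let $\Pi$ be the projection onto $[0,1]^n$, and put $S_j=E^T\mathbf A_j\mathbf M_j$. By (5), $E^T\mathbf A_jE=S_jE=I$.

**Proposition 5.1.** *There is a rational $\delta\in\,]0,1]$, depending only on $\omega$, with the following property. For every $n$ and every $G\in C^2(\mathbb R^n,\mathbb R^n)$ with $\sup\|DG\|\le2$, the pair (12) belongs to $\mathcal R(\omega)$, and for $y\in K$*
$$b_1(y_2)=E\,\Pi\big(S_1y_2-\delta G(E^Ty_2)\big),\qquad b_2(y_1)=E\,\Pi(S_2y_1).\tag{13}$$
*The equilibria of $\Omega_K$ are exactly the profiles $(Ex,Ex)$ with $x=\Pi(x-\delta G(x))$.*

*Proof.* For (12) we have $A_j(y)=\mathbf A_j$, $M_2(y)=\mathbf M_2$ and
$$M_1(y)=\mathbf M_1-\delta\mathbf A_1^{-1}E\,DG(E^Ty_2)E^T.$$
The last term has norm at most $2\delta\|A_1^{-1}\|$. Since (3) is strict, the pair is in $\mathcal R(\omega)$ for small $\delta$, uniformly in $n$ and $G$.

On $K$ every block has norm at most $2$. By the choice of $\mathbf p$, the partial derivatives of $f_j$ in its own idle coordinates are then positive. So every best response has the form $Ex$ with $x\in[0,1]^n$. Now
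$$f_1(Ex,y_2)=\tfrac12\|x\|^2-\langle x,S_1y_2-\delta G(E^Ty_2)\rangle,\qquad f_2(y_1,Ex)=\tfrac12\|x\|^2-\langle x,S_2y_1\rangle,$$
which gives (13). The description of the equilibria follows from $S_jE=I$. □

### 5.1 Impossibility of a priori error estimations

A *query* at $y\in Y$ returns the germs of $f_1$ and $f_2$ at $y$, and hence their values and all their derivatives. It also returns the exact best responses $b_1(y_2)$ and $b_2(y_1)$.

**Theorem 5.1.** *Assume $\Lambda>1$ and $\alpha<\beta$, and let $K_1=K_2=[0,1]^8$. Let $T\in\mathbb N$, and consider any algorithm, possibly randomized, that makes at most $T$ queries and outputs a point of $Y$. There is a $C^\infty$ pair in $\mathcal R(\omega)$ for which $\Omega_K$ has a unique equilibrium and the expected distance from the output to this equilibrium exceeds $1/2$.*

*Proof.* Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=-1$ on $]-\infty,\frac14]$, $\chi=1$ on $[\frac34,+\infty[$ and $\chi(\frac12)=0<\chi'(\frac12)$. Let $\eta=1/\sup(|\chi'|+|\chi''|)$ and $m=2^{T+2}$. For $k\in\{0,\dots,m-1\}$ and $\sigma\in\{-1,1\}$, apply Proposition 5.1 with $n=2$ and

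$$G(x)=\frac\eta m\big(\sigma\chi'(mx_2-k),\ \chi(mx_2-k)\big),$$

which satisfies $\|DG\|\le1$.

The second component of $x=\Pi(x-\delta G(x))$ forces $x_2=(k+\frac12)/m$. The first then forces $x_1=0$ if $\sigma=1$, and $x_1=1$ if $\sigma=-1$. So each game has a unique equilibrium, and the two equilibria with the same $k$ are at distance $\sqrt2$.

Call a query $y$ a *hit* if $k<m(E^Ty_2)_2<k+1$. If $y$ is not a hit, then near $E^Ty_2$ the map $G$ equals one of the two constants $(0,\pm\eta/m)$. The answer is then one of two possibilities determined by $y$ alone.

Up to its first hit, a deterministic algorithm therefore follows a binary tree that does not depend on $(k,\sigma)$. This tree contains fewer than $2^T$ queries, and each of them is a hit for at most one $k$. For at least $3m/4$ values of $k$ there is thus no hit, and the output is the same for both signs $\sigma$.

The error averaged over all $(k,\sigma)$ is consequently at least $\frac34\cdot\frac{\sqrt2}2>\frac12$. Averaging over the random seed gives the same bound for a randomized algorithm. Some pair $(k,\sigma)$ has expected error at least this average. □

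All the games in this proof share their dimension, their compact strategy sets and their constants $\mu_j,\lambda_j$. Hence no method has an error bound that tends to zero and depends only on these data and the number of queries.

### 5.2 Computational hardness for quadratic payoffs

We use the following result on the threshold games of [16].

**Lemma 5.1** ([6, Section 4.3]). *The following problem is PPAD-hard. Given a directed graph on $\{1,\dots,n\}$ with in-degrees and out-degrees at most $2$, find $z\in[0,1]^n$ such that, for every $i$,*
$$\sum_{k\to i}z_k>\tfrac12+\tfrac18\ \Rightarrow\ z_i\le\tfrac18,\qquad\sum_{k\to i}z_k<\tfrac12-\tfrac18\ \Rightarrow\ z_i\ge\tfrac78 .$$

**Theorem 5.2.** *Assume $\Lambda>1$ and $\alpha<\beta$. There is $\varepsilon>0$, depending only on $\omega$, for which the following problem is PPAD-hard. Given a quadratic pair in $\mathcal R(\omega)$ with rational coefficients, played on unit cubes, find $y\in K$ with*
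$$\|y_j-b_j(y_{-j})\|_\infty\le\varepsilon\qquad(j=1,2).\tag{14}$$

*Proof.* Given a graph as in Lemma 5.1, let $G_i(x)=\sum_{k\to i}x_k-\frac12$. The row and column sums of the nonnegative matrix $DG$ are at most $2$, so $\|DG\|\le2$. The pair (12) is then quadratic, belongs to $\mathcal R(\omega)$, and can be written down in polynomial time.

Fix an integer $s\ge2\max_j\|A_jM_j\|$ and put $\varepsilon=\delta/(16(1+s))$. Let $y$ satisfy (14), and set $x=E^Ty_1$ and $z=E^Ty_2$. By (13), the idle coordinates of $y$ lie in $[0,\varepsilon]$. Hence
$$\|S_2y_1-x\|_\infty\le s\varepsilon,\qquad\|S_1y_2-z\|_\infty\le s\varepsilon .$$
Using (13) and (14) again,
$$\|z-x\|_\infty\le(1+s)\varepsilon,\qquad\|x-\Pi(z-\delta G(z))\|_\infty\le(1+s)\varepsilon .$$
Therefore $\|z-\Pi(z-\delta G(z))\|_\infty\le\delta/8$.

If $G_i(z)>1/8$, this says that $\min\{z_i,\delta G_i(z)\}\le\delta/8$, and so $z_i\le\delta/8\le1/8$. If $G_i(z)<-1/8$, it says that $\min\{1-z_i,\delta|G_i(z)|\}\le\delta/8$, and so $z_i\ge7/8$. Thus $z$ solves the problem of Lemma 5.1. □

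**Remark 5.1** If in addition $\beta<1$ or $\alpha>1$, the payoffs in Theorems 5.1 and 5.2 satisfy all the lower-level hypotheses of [1]. Played on the whole space, these games are solved by the BLVM at an R-linear rate. The difficulty is therefore created by the bounds $0\le y\le1$ alone.

**Remark 5.2** The threshold concerns the class $\mathcal R(\omega)$, and an individual game above it may well be easy. When $\Lambda=1$, or when $\Lambda>1$ and $\alpha=\beta$, we have proved only the failure of existence and uniqueness stated in Theorem 2.1.
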